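\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Short Proof of the Dimension-free Regret Bound\\ for Contextual Continuum-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual continuum-armed bandit, an unknown payoff $f(x,y)$ depends on a $d_x$-dimensional context and a $d_y$-dimensional arm. For payoffs that are $\alpha$-H\"older in $x$, and smooth and strongly concave in $y$, Li, Chen and Hong showed that running Kiefer--Wolfowitz in each bin of a grid gives regret $O(T^{(d_x+\alpha)/(d_x+2\alpha)})$. We prove this for the same algorithm in about a page, with no auxiliary lemmas. The gradient at any context of a bin points, up to a small additive error, toward the optimal arm of every other context of that bin. One linear recursion therefore controls the noise, the finite-difference bias and the binning error together. The argument also covers adaptive binning. Our constant contains a factor $d_x^{\alpha/2}$ that the original statement omits, and we show that no algorithm can avoid it.
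\end{abstract}

\section{Introduction}

A bandit problem asks a decision maker to collect payoffs while learning which decisions pay best \citep{robbins}. In the contextual version, side information arrives before each decision, and the best decision changes with it. A seller who prices several products after seeing a customer's profile faces such a problem, with continuous contexts and continuous arms.

This paper concerns the main result of \citet{lch}, their Theorem~1. For payoffs that are strongly concave in the arm, it bounds the regret of binned stochastic approximation by
\begin{equation}\label{eq:original}
R(T)\le C\,d_y^{\frac{\alpha(d_x+6)}{2(d_x+2\alpha)}}\,T^{\frac{d_x+\alpha}{d_x+2\alpha}}.
\end{equation}
The exponent of $T$ is free of $d_y$. For payoffs that are only Lipschitz, the optimal exponent is $(d_x+d_y+1)/(d_x+d_y+2)$ \citep{slivkins}.

\textbf{Prior Work.}
Without contexts, the finite-difference method of \citet{kw} is well understood. Its mean square error is studied through recursions that go back to \citet{chung}. \citet{bcz} treat such recursions by elementary induction, and \citet{hll} prove a finite-time regret bound of order $\sqrt T$.

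With contexts, it is standard to run one learner in each cell of a partition \citep{hm,rz}. We know of two routes to the rate in \eqref{eq:original}. \citet{lch} introduce the averaged payoff $f_B(y)=\E[f(X,y)\mid X\in B]$ of a bin $B$ and its maximizer $y^*(B)$. Their five lemmas collect the regularity of $f$, justify differentiation under the expectation, transfer the regularity to $f_B$, solve a nonlinear recursion, and compare $y^*(B)$ with the optimal arms of individual contexts. \citet{alpt} give a short general reduction from contextual regret to adversarial static regret. The difficulty then lies in the static bound, which they obtain by extending the barrier-based algorithm of \citet{hl} to noisy feedback. Their result allows adversarial contexts and optima on the boundary. It concerns a different algorithm, assumes sub-Gaussian noise, and gives the rate up to a logarithmic factor. They also show that the exponent of $T$ is optimal.

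\textbf{Main results and contributions.}
We prove \eqref{eq:original} without first solving a context-free problem. We bound directly the distance from the iterate to the optimal arm $y^*(x)$ of an \emph{arbitrary} context $x$ in the bin, and then take $x$ to be the context that arrives. The function $f_B$, its maximizer and the lemmas about them are no longer needed, and neither is a static regret bound. What remains is one inequality, \eqref{eq:key} below, and a one-line induction. The proof lowers the exponent of $d_y$ and allows larger step sizes. It also gives the bound for adaptive binning in one more paragraph.

The ingredients have precedents. Inequality \eqref{eq:key} is an instance of the familiar fact that the gradient of a uniformly close convex function is an inexact first-order oracle; see \citet{dgn} for such oracles under strong convexity. \citet{alpt} use the optimal arm of a bin's center as a comparator in their reduction. Absorbing gradient bias into strong concavity is routine in derivative-free optimization \citep[e.g.,][]{apt}. The one-step expansion, the induction and the summation over bins follow the pattern of \citet{lch}. Our contribution is to put the binning error inside the recursion, so that it needs no separate treatment.

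Two points in the original statement need correction. Its constant is said to be independent of $d_x$, but in the worst case it must grow like $d_x^{\alpha/2}$. Also, the uniform Hessian bound used in the original proof has to be part of the hypotheses. Proposition~\ref{prop:necessary} shows that the statement is false without either correction.

\section{Problem Formulation}

Let $\X=[0,1]^{d_x}$ and $\Y=[0,1]^{d_y}$, with $d_x,d_y\ge1$. In each epoch $t=1,\dots,T$, a context $X_t\in\X$ is drawn from a fixed unknown distribution, independently of the past. The decision maker sees it, selects $y_t\in\Y$, and receives $Z_t$. Given everything so far, the law of $Z_t$ depends only on $(X_t,y_t)$ and has mean $f(X_t,y_t)$. Norms are Euclidean, and $\nabla$ acts on $y$.

\textbf{Regret.}
Write $y^*(x)$ for the maximizer of $f(x,\cdot)$ on $\Y$ and $f^*(x)$ for the maximum. The regret is
\[
R(T)=\sum_{t=1}^T\E\,[f^*(X_t)-f(X_t,y_t)].
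\]

\subsection{Assumptions}\label{sec:assumptions}

We keep the five assumptions of \citet{lch} and their names for the constants. Each holds for all $x,x'\in\X$ and $y,u\in\Y$.

\begin{assumption}[Smoothness]\label{a:smooth}
$f(x,\cdot)$ is of class $C^2$, and $\|\nabla^2f(x,y)\|\le M_5$.
\end{assumption}
\begin{assumption}[Strong concavity]\label{a:concave}
$f(x,u)\le f(x,y)+\langle\nabla f(x,y),u-y\rangle-\frac{M_1}{2}\|u-y\|^2$, where $M_1>0$.
\end{assumption}
\begin{assumption}[Interior optimum]\label{a:interior}
$y^*(x)$ lies in the interior of $\Y$, so that $\nabla f(x,y^*(x))=0$.
\end{assumption}
\begin{assumption}[H\"older continuity]\label{a:holder}
$|f(x,y)-f(x',y)|\le M_2\|x-x'\|^\alpha$, where $0<\alpha\le1$.
\end{assumption}
\begin{assumption}[Second moment]\label{a:moment}
$\E[Z_t^2\mid X_t=x,\,y_t=y]\le M_3$. In particular, $|f|\le\sqrt{M_3}$.
\end{assumption}

\citet{lch} introduce $M_5$ in their Lemma~1 and use it uniformly in $x$. Continuity of the Hessian in $y$ gives a bound only for each fixed $x$, so we have placed $M_5$ in Assumption~\ref{a:smooth}.

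\section{The Algorithm}

We recall the two parts of the algorithm of \citet{lch}.

\textbf{Binning the context space.}
For an integer $K\ge1$, cut $\X$ into $K^{d_x}$ cubes of side $1/K$, assigning each shared boundary point to one of them. Every bin runs its own copy of Algorithm~\ref{alg:bin}, which advances only when a context visits that bin. This policy is called \emph{KWSA with binning}.

\textbf{Stochastic approximation.}
The visits to a bin are grouped into rounds of length $d_y+1$, and each round yields one projected gradient step. Throughout,
\[
a_n=\frac an,\qquad c_n=\delta n^{-1/4},\qquad\text{where } a>\frac1{4M_1}\text{ and } 0<\delta\le\frac12 .
\]
This includes the original range $1/(4M_1)<a<1/(2M_1)$. We write $e_i$ for the coordinate vectors and $\Pi_\Y$ for the projection onto $\Y$.

\begin{algorithm}[ht]
\caption{Kiefer--Wolfowitz stochastic approximation (KWSA) in one bin}\label{alg:bin}
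\begin{algorithmic}
\STATE Start from any $\tilde y_1\in\Y$
\FOR{$n=1,2,\dots$}
\STATE At the next visit, play $\tilde y_n$ and receive $Z_{n,0}$
\FOR{$i=1,\dots,d_y$}
\STATE $s_i\gets1$ if $\tilde y_n+c_ne_i\in\Y$, and $s_i\gets-1$ otherwise
\STATE At the next visit, play $\tilde y_n+s_ic_ne_i$ and receive $Z_{n,i}$
\STATE $G_{n,i}\gets(Z_{n,i}-Z_{n,0})/(s_ic_n)$
\ENDFOR
\STATE $\tilde y_{n+1}\gets\Pi_\Y(\tilde y_n+a_nG_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The condition $\delta\le1/2$ serves only to keep the arms inside $\Y$. For larger $\delta$, truncate $c_n$ at $1/2$. The analysis is then the same, with $4a^2M_3/\delta^2$ replaced by $16a^2M_3$ in \eqref{eq:constants}.
\end{remark}

\section{Analysis of the Regret}

We begin with one bin. The bounds use the constants
\begin{equation}\label{eq:constants}
\begin{gathered}
\theta=\min\Big\{1,\,2aM_1-\frac12\Big\},\qquad
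A=4a+\frac{a^2M_5^2\delta^2}{2\theta}+\frac{4a^2M_3}{\delta^2},\\
\lambda=\max\{1,\,2A/\theta\},\qquad C_1=M_5(\lambda+\delta^2).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:bin}
Let $f$ satisfy Assumptions~\ref{a:smooth}--\ref{a:moment}, and suppose that $|f(x,y)-f(x',y)|\le\varepsilon$ for all $x,x'\in B$ and $y\in\Y$. Run Algorithm~\ref{alg:bin} from any starting point on i.i.d.\ contexts in $B$. Then
\begin{equation}\label{eq:mse}
\E\|\tilde y_n-y^*(x)\|^2\le\lambda\Big(\varepsilon+\frac{d_y}{\sqrt n}\Big)\qquad\text{for every }x\in B\text{ and }n\ge1,
\end{equation}
and the regret of the first $N$ visits is at most $C_1\big(\varepsilon N+3d_y^{3/2}\sqrt N\big)$.
\end{proposition}

The idea is as follows. The algorithm measures gradients at contexts other than $x$, and Assumption~\ref{a:holder} speaks only of function values. Concavity bounds the component of the gradient along $y-y^*(x)$ by a difference of two function values. In that difference the context can be changed to $x$ at a cost of $2\varepsilon$. Summing over the bins gives the main theorem. Both proofs are in the Appendix.

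\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:moment}, KWSA with binning satisfies, for all $K,T\ge1$,
\begin{equation}\label{eq:anyK}
R(T)\le C_1\Big(M_2\,d_x^{\alpha/2}K^{-\alpha}T+3d_y^{3/2}\sqrt{K^{d_x}T}\Big).
\end{equation}
With $\kappa=(T/d_y^3)^{1/(d_x+2\alpha)}$ and $K=\max\{1,\lfloor\kappa\rfloor\}$,
\begin{equation}\label{eq:main}
R(T)\le C_2\,d_x^{\alpha/2}\,d_y^{\frac{3\alpha}{d_x+2\alpha}}\,T^{\frac{d_x+\alpha}{d_x+2\alpha}},
\qquad C_2=\max\big\{C_1(2M_2+3),\,2\sqrt{M_3}\big\}.
\end{equation}
\end{theorem}

To compare this with \eqref{eq:original}, put $q=\frac{\alpha d_x}{2(d_x+2\alpha)}$. Since $\frac\alpha2-q\le\frac1{d_x}$ and $d_x^{1/d_x}\le\frac32$, we have
\begin{equation}\label{eq:q}
d_x^{\alpha/2}\le\tfrac32\,d_x^{\,q}.
\end{equation}
The exponent of $d_y$ in \eqref{eq:original} is $q+\frac{3\alpha}{d_x+2\alpha}$. Hence \eqref{eq:main} gives \eqref{eq:original} with
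\[
C=\tfrac32\,C_2\,(d_x/d_y)^q\le\tfrac32\,C_2\,d_x^{\alpha/2}.
\]
When $d_x\le d_y$, we may take $C=\frac32C_2$, which involves none of $d_x,d_y,T$. The same is true in all dimensions if Assumption~\ref{a:holder} holds in the maximum norm, because $d_x^{\alpha/2}$ enters only through the diameter of a bin. In general, neither this factor nor the uniformity of $M_5$ can be dropped.

\begin{proposition}\label{prop:necessary}
\begin{enumerate}
\item[(1)] Let $d_y=1$ and $T>(d_x/18)^{d_x/2}$. For every policy there is an instance satisfying Assumptions~\ref{a:smooth}--\ref{a:moment}, with $(M_1,M_2,M_3,M_5)=(1,2,3,3)$, on which
\[
R(T)\ge10^{-3}\,d_x^{\alpha/2}\,T^{\frac{d_x+\alpha}{d_x+2\alpha}}.
\]
\item[(2)] Let $d_x=d_y=\alpha=1$. If $M_5$ is allowed to depend on $x$, there is a fixed instance on which KWSA with binning has $R(T)\ge\frac18(\delta/4)^{5/4}T^{11/16}$ whenever $K\le T/2$. This is not $O(T^{2/3})$.
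\end{enumerate}
\end{proposition}

The proof of Theorem~\ref{thm:main} does not use this proposition.

\begin{remark}
The power of $d_y$ in either bound should be read together with the constants. Some corner of $\Y$ is at distance at least $\sqrt{d_y}/2$ from $y^*(x)$, so the assumptions force $M_1d_y\le16\sqrt{M_3}$. For this reason we have made $C_1$ and $C_2$ explicit.
\end{remark}

\section{Extension to Adaptive Binning}

\citet{lch} also study a partition that is refined as contexts arrive. Their analysis uses a further recursion for the error that a bin inherits from its parent. Proposition~\ref{prop:bin} holds for every starting point, so we can omit that step.

\textbf{Adaptive binning.}
Begin with the single bin $\X$, of level $0$. After $\lceil2^{2\alpha l}\rceil$ visits, a bin of level $l<L$ is replaced by its $2^{d_x}$ dyadic children, of level $l+1$. Each child starts Algorithm~\ref{alg:bin} afresh from the last arm played by its parent. Bins of level $L$ are never split.

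\textbf{Analysis of the regret.}
We sum Proposition~\ref{prop:bin} over the tree in place of the grid. The result has the rate in $T$ of their Theorem~2, with a smaller power of $d_y$.

\begin{theorem}\label{thm:adaptive}
Under Assumptions~\ref{a:smooth}--\ref{a:moment}, adaptive binning with $L=\lfloor(\log_2T)/(d_x+2\alpha)\rfloor$ satisfies
\[
R(T)\le C_1\big(4M_2\,d_x^{\alpha/2}+5d_y^{3/2}\big)\,T^{\frac{d_x+\alpha}{d_x+2\alpha}}.
\]
\end{theorem}

\section{Conclusion and Future Work}

Within a bin, the Kiefer--Wolfowitz iterate comes close to the optimal arms of all contexts at once. One recursion proves this, and the regret bounds for static and adaptive binning follow by summation. We used the i.i.d.\ assumption to ensure that the two payoffs in a finite difference come from contexts with the same law. It would be interesting to find an equally short argument for adversarial contexts, perhaps by randomizing the order of the arms within a round.

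\section{Appendix}

Sections~\ref{sec:pf-bin} and~\ref{sec:pf-main} contain the whole proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:bin}}\label{sec:pf-bin}

Fix $x\in B$. Put $u=y^*(x)$, $b_n=\E\|\tilde y_n-u\|^2$ and $h_n=\varepsilon+d_y/\sqrt n$.

\textbf{The key inequality.}
Let $x'\in B$, $y\in\Y$ and $r=\|y-u\|$. Apply strong concavity at $x'$, change the context to $x$, and apply strong concavity at $x$, where $\nabla f(x,u)=0$:
\begin{equation}\label{eq:key}
\begin{aligned}
\langle\nabla f(x',y),y-u\rangle
&\le f(x',y)-f(x',u)-\tfrac{M_1}2r^2\\
&\le2\varepsilon+f(x,y)-f(x,u)-\tfrac{M_1}2r^2
\;\le\;2\varepsilon-M_1r^2.
\end{aligned}
\end{equation}

\textbf{The recursion.}
The contexts of round $n$ share one law and are independent of $\tilde y_n$. Given $\tilde y_n=y$, the mean of $G_n$ is therefore an average, over $x'\in B$, of the vectors with coordinates $[f(x',y+s_ic_ne_i)-f(x',y)]/(s_ic_n)$. By Taylor's theorem, each such vector is within $\frac12M_5c_n\sqrt{d_y}$ of $\nabla f(x',y)$. So \eqref{eq:key} gives
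\begin{align*}
2a\,\E[\langle G_n,y-u\rangle\mid\tilde y_n=y]
&\le4a\varepsilon-2aM_1r^2+aM_5c_n\sqrt{d_y}\,r\\
&\le4a\varepsilon-\frac{1+\theta}2\,r^2+\frac{a^2M_5^2c_n^2d_y}{2\theta},
\end{align*}
where we used $2aM_1\ge\frac12+\theta$ and $zr\le\frac\theta2r^2+\frac{z^2}{2\theta}$. Assumption~\ref{a:moment} gives $\E\|G_n\|^2\le4M_3d_y/c_n^2$. Projection onto $\Y$ does not increase the distance to $u$, and $c_n^2=\delta^2/\sqrt n$. Hence
\[
b_{n+1}\le b_n+\frac{2a}n\,\E\langle G_n,\tilde y_n-u\rangle+\frac{a^2}{n^2}\,\E\|G_n\|^2
\le\Big(1-\frac{1+\theta}{2n}\Big)b_n+\frac An\,h_n .
\]
The coefficient of $b_n$ is nonnegative because $\theta\le1$. We have $b_1\le d_y\le\lambda h_1$. If $b_n\le\lambda h_n$, then $A\le\lambda\theta/2$ yields
\[
b_{n+1}\le\Big(1-\frac1{2n}\Big)\lambda h_n\le\sqrt{\frac n{n+1}}\;\lambda h_n\le\lambda h_{n+1}.
\]
This proves \eqref{eq:mse}.

\textbf{The regret.}
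Consider a visit in round $n$, with context $X$ and arm $y$. The arm is within $c_n$ of $\tilde y_n$, so Assumptions~\ref{a:smooth} and~\ref{a:interior} give
\[
f^*(X)-f(X,y)\le\tfrac{M_5}2\|y-y^*(X)\|^2\le M_5\big(\|\tilde y_n-y^*(X)\|^2+c_n^2\big).
\]
Since $X$ is independent of $\tilde y_n$, we may apply \eqref{eq:mse} conditionally on $X$. As $c_n^2\le\delta^2h_n$, the expected regret of the visit is at most $C_1h_n$. The $k$th visit belongs to a round $n\ge k/(2d_y)$, so the first $N$ visits cost at most
\[
C_1\sum_{k=1}^N\Big(\varepsilon+\sqrt{2d_y^3/k}\Big)\le C_1\big(\varepsilon N+3d_y^{3/2}\sqrt N\big).\tag*{$\Box$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Condition on the sequence of bins visited, that is, on an event $\{X_1\in B_1,\dots,X_T\in B_T\}$. This fixes the number $N_B$ of visits to each bin $B$. The contexts remain independent, those in $B$ have the law of $X_1$ given $X_1\in B$, and the payoff mechanism is unchanged. So Proposition~\ref{prop:bin} applies in every bin, with $\varepsilon=M_2(\sqrt{d_x}/K)^\alpha$. Since $\sum_BN_B=T$, the Cauchy--Schwarz inequality gives $\sum_B\sqrt{N_B}\le\sqrt{K^{d_x}T}$. This proves \eqref{eq:anyK}.

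The right side of \eqref{eq:main} equals $C_2d_x^{\alpha/2}\kappa^{-\alpha}T$. If $\kappa\ge1$, then $\kappa/2\le K\le\kappa$ and $d_y^{3/2}\sqrt{\kappa^{d_x}T}=\kappa^{-\alpha}T$, so \eqref{eq:anyK} implies \eqref{eq:main}. If $\kappa<1$, the trivial bound $R(T)\le2\sqrt{M_3}\,T$ suffices. \hfill$\Box$

\begin{remark}
The original tuning $\kappa=(d_x^{\alpha-2}d_y^{\alpha-3}T)^{1/(d_x+2\alpha)}$ is covered as well. Write the right side of \eqref{eq:original} as $CP$. For this $\kappa$ we have $\kappa^{-\alpha}T\le\frac32P$ and $d_y^{3/2}\sqrt{\kappa^{d_x}T}\le P$. The same two cases then give $R(T)\le\frac32C_2d_x^{\alpha/2}P$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

The partition at each epoch is determined by the bins visited earlier. Fixing the sequence of visited bins is therefore again conditioning on an event $\{X_1\in B_1,\dots,X_T\in B_T\}$. The starting point of a bin is set before its first visit. Conditioning on it too, we can apply Proposition~\ref{prop:bin} to a bin of level $l$ with $\varepsilon=M_2d_x^{\alpha/2}2^{-\alpha l}$.

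Put $S=T^{(d_x+\alpha)/(d_x+2\alpha)}$. The tree has at most $2\cdot2^{d_xL}$ bins, so
\[
\sum_B\sqrt{N_B}\le\sqrt{2\cdot2^{d_xL}\,T}\le\sqrt2\,S.
\]
A bin of level $l<L$ has $N_B\le2\cdot2^{2\alpha l}$, so $2^{-\alpha l}N_B\le\sqrt{2N_B}$. These terms sum to at most $2S$. The corresponding terms at level $L$ sum to at most $2^{-\alpha L}T\le2S$. Thus $R(T)\le C_1(4M_2d_x^{\alpha/2}+3\sqrt2\,d_y^{3/2})S$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:necessary}}

In both parts we write $s=y-\frac12$.

\textbf{(1)}
We use Assouad's method. The exponent of $T$ is known from \citet{alpt}; our concern is the factor in $d=d_x$. We need the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov}: for probability laws $\mathbb P,\mathbb Q$ and any event $E$,
\[
\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb Q)).
\]

Define $r\in(0,1)$ by $r^{d+2\alpha}=(d/18)^{d/2}/T$, and put $w=r^{\alpha/2}$. Let $x_1,\dots,x_m$ be a maximal set of points of $\X$ at mutual distance at least $r$. The balls of radius $r$ around them cover $\X$, and the unit ball has volume at most $(2\pi e/d)^{d/2}\le(18/d)^{d/2}$. Hence $m\ge(d/18)^{d/2}r^{-d}=Tw^4$.

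Draw the contexts uniformly from these points, and add standard Gaussian noise to the payoffs. For $\sigma\in\{-1,1\}^m$, let
\[
\phi_\sigma(x)=\sum_{j=1}^m\sigma_j\Big(1-\frac{2\|x-x_j\|}r\Big)_+,\qquad
f_\sigma(x,y)=-s^2+\phi_\sigma(x)\,w^2\sin(s/w).
\]
The summands are nonzero on disjoint open balls, so $|\phi_\sigma|\le1$ and $\phi_\sigma$ is $(2/r)$-Lipschitz. Therefore
\[
|\phi_\sigma(x)-\phi_\sigma(x')|\le2\min\{1,\|x-x'\|/r\}\le2\|x-x'\|^\alpha/w^2.
\]
Also $\partial_y^2f_\sigma\in[-3,-1]$ and $|f_\sigma|\le\frac54$. Since $w<1$, the derivative $\partial_yf_\sigma$ is positive at $y=0$ and negative at $y=1$. All five assumptions thus hold with the stated constants.

Taking $s=\sigma_jw/2$ shows that $f_\sigma^*(x_j)\ge w^2(\sin\frac12-\frac14)\ge w^2/5$. If $\sigma_js\le0$, then $f_\sigma(x_j,y)\le0$, because $v^2+\sin v\ge0$ for $v\ge0$. Such an arm costs at least $w^2/5$.

Flipping $\sigma_j$ changes the mean payoff by at most $2w^2$ at $x_j$, and not at all at the other $x_i$. By the chain rule, the two laws of the history before any epoch $t\le T$ have divergence at most $(T/m)(2w^2)^2/2\le2$. This history is independent of $X_t$. For uniformly random $\sigma$, given $X_t=x_j$, the policy therefore plays an arm with $\sigma_js\le0$ with probability at least $e^{-2}/4$. So for some $\sigma$,
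\[
R(T)\ge\frac{Tw^2}{20e^2}=\frac{(d/18)^q}{20e^2}\,T^{\frac{d+\alpha}{d+2\alpha}}\ge10^{-3}\,d^{\alpha/2}\,T^{\frac{d+\alpha}{d+2\alpha}},
\]
where the last step uses $q\le\frac12$ and \eqref{eq:q}.

\textbf{(2)}
Take uniform contexts, no noise, and
\[
f(x,y)=-s^2-\sqrt{x^2s^2+x^{18}}.
\]
For each $x$, including $x=0$, this function is $C^2$ and strongly concave in $y$ with $M_1=2$, and its maximum is at $s=0$. It is bounded. It is also uniformly Lipschitz in $x$, since the square root is the norm of $(xs,x^9)$. An arm costs at least $x(|s|-x^8)_+$.

Put $c=\delta T^{-1/4}$. The two arms of a completed round are at least $c$ apart, so one of them has $|s|\ge c/2$. Both are fixed before the contexts of that round are drawn. When $K\le T/2$, each bin completes $\E\lfloor N_B/2\rfloor\ge(T/K-1)/2\ge T/(4K)$ rounds on average. Conditioning on the visited bins as in Section~\ref{sec:pf-main}, we obtain
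\[
R(T)\ge\frac T4\int_0^1x\Big(\frac c2-x^8\Big)_+dx
\ge\frac T4\int_0^{(c/4)^{1/8}}\frac{cx}4\,dx
=\frac18\Big(\frac\delta4\Big)^{5/4}T^{11/16}.\tag*{$\Box$}
\]

\end{document}
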